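\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{definition}{Definition}[section]
\newtheorem{remark}[definition]{Remark}
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{proposition}[definition]{Proposition}
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{corollary}[definition]{Corollary}

\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}

\title{Dimension Growth Bounds for Lattices and Groups\\ with Multiplicative Smoothing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The dimension growth of a space counts the colors needed to keep every monochromatic path with steps of length at most $\lambda$ within a uniformly bounded region.
Dranishnikov and Sapir asked whether, at some fixed $\lambda$, this number grows like a power of $d$ for the lattice $\Z^d$ with the $\ell^1$ metric.
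A positive answer would give exponential dimension growth for Thompson's group $F$ and for some solvable groups.
We show that the answer is negative: $O(\lambda^2\log^2 d\,\log(\lambda\log d))$ colors suffice, and the optimum is $\min\{\lambda^2,d\}$ up to factors polylogarithmic in $d$.
More generally, a bounded-degree graph with positive Hilbert compression has polynomial dimension growth if it has property~A, and exponential dimension growth otherwise.
The proof applies the multiplicative smoothing of Xue, Alur, and Wong to a random classifier and uses its confidence gap to build a short list of partitions.
\end{abstract}

\section{Introduction}

The large-scale dimension of a space can be measured by coloring it~\cite{gromov}.
One fixes a step length $\lambda$ and asks how many colors are needed so that a walk that stays within one color cannot travel arbitrarily far.
For many groups this number is unbounded as $\lambda\to\infty$, and its rate of increase is called the \emph{dimension growth}.
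The rate matters because polynomial, and even subexponential, dimension growth implies Yu's property~A~\cite{yu,dranishnikov,ozawa}.

A basic test case is $\Z^d$ with the $\ell^1$ metric.
At $\lambda=1$, the checkerboard uses two colors in every dimension.
At $\lambda\ge d$, the Hex theorem~\cite{gale} shows that the classical coloring with $d+1$ colors is optimal.
The checkerboard already fails at $\lambda=2$, and Dranishnikov and Sapir~\cite{ds} asked whether some fixed $\lambda$ forces a number of colors that grows like a power of $d$.
Their motivation was that groups such as Thompson's $F$ and $\Z\wr(\Z\wr\Z)$ contain copies of $\Z^d$ generated by words of length $O(\log d)$.
A power lower bound for lattices would therefore give these groups exponential dimension growth.
To our knowledge, the best upper bound for lattices at fixed $\lambda\ge2$ has remained linear in $d$.

We approach the question with an idea from explainable machine learning.
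Xue, Alur, and Wong~\cite{xaw} smooth a classifier by applying one random mask to all of its inputs, a method they call Multiplicative Smoothing (MuS).
The smoothed scores vary slowly at a rate independent of the number of features, so a gap between the top two scores certifies the prediction on a whole neighborhood.
Their guarantee involves only the marginals of the noise, which lets them engineer its joint law so that a few samples suffice.

Colorings pose a similar sampling problem.
It is easy to find a random partition of $\Z^d$ into bounded cells that rarely cuts a given ball, but a coloring needs a \emph{few} partitions that serve all balls at once.
We let each point select its own partition from a long list.
The selection is uniform at every point, while its dependence across points comes from a smoothed random classifier.
This gives the following results.

\begin{itemize}
\item We show how to shorten a list of $J$ partitions to a length polylogarithmic in $J$, at a small additive cost in the fraction that cut any ball. The new length does not depend on the size of the cells.

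\item We answer the question of Dranishnikov and Sapir in the negative. With a new lower bound, this determines the number of colors for $\Z^d$ at every scale, up to factors polylogarithmic in $d$.

\item We prove that property~A is equivalent to polynomial dimension growth for bounded-degree graphs with positive Hilbert compression. In particular, all iterated wreath products of $\Z$ and all finitely generated free solvable groups have polynomial dimension growth.
\end{itemize}

\section{Overview}

Section~\ref{sec:colorings} defines dimension growth and reduces it to a question about lists of partitions.
Section~\ref{sec:hypotheses} states the two hypotheses on the space, and Section~\ref{sec:preview} previews the main theorem.

Throughout, $X$ is the vertex set of an infinite connected graph of maximum degree at most $D$, and $\rho$ is its path metric.
We write $B(x,r)$ for the closed ball, and set
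\[
V(r)=\sup_x|B(x,r)|,\qquad v=\ln(D+1)\ge1 .
\]
Scales and radii are integers, so $V(r+r')\le V(r)V(r')$ and $\ln V(r)\le rv$.
A finitely generated group is identified with a Cayley graph.

\subsection{Colorings and Partition Schemes}
\label{sec:colorings}

A \emph{$\lambda$-path} is a finite sequence of points with consecutive distances at most $\lambda$.
The \emph{$\lambda$-components} of a set $Y\subseteq X$ are the classes of points joined by $\lambda$-paths inside $Y$.

\begin{definition}
A $\lambda$-coloring of $X$ is a coloring in which the $\lambda$-components of the color classes have uniformly bounded diameter.
We let $N_X(\lambda)$ be the least number of colors in a $\lambda$-coloring.
\end{definition}

The number $N_X(\lambda)-1$ is the $\lambda$-dimension of $X$, and its dependence on $\lambda$ is the dimension growth.
The bound on the diameters may depend on both $X$ and $\lambda$.
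Greedy coloring gives $N_X(\lambda)\le V(\lambda)$, so dimension growth is at most exponential.

We say that a partition \emph{cuts} a set if no single cell contains that set.

\begin{definition}
A $(\lambda,\varepsilon)$-scheme of size $J$ is a list of $J$ partitions of $X$, with cells of uniformly bounded diameter, such that every ball $B(x,\lambda)$ is cut by at most $\varepsilon J$ of them.
\end{definition}

\begin{proposition}\label{prop:color}
If $X$ has a $(\lambda,\varepsilon)$-scheme of size $J$ with $\varepsilon<1$, then $N_X(\lambda)\le J$.
\end{proposition}
\begin{proof}
Color $x$ by the first partition that does not cut $B(x,\lambda)$.
Two points of color $k$ at distance at most $\lambda$ share a cell of the $k$-th partition, so each $\lambda$-component lies in one cell.
\end{proof}

\subsection{Property A and Binary Features}
\label{sec:hypotheses}

The first hypothesis says that $X$ admits slowly varying averages of bounded range.
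We use the formulation of Higson and Roe~\cite{hr}.

\begin{definition}
The space $X$ has property~A if, for every $\lambda$ and $\delta>0$, there are a radius $S$ and probability measures $\xi_x$ supported on $B(x,S)$ such that $\|\xi_x-\xi_y\|_1\le\delta$ whenever $\rho(x,y)\le\lambda$.
\end{definition}

Amenable groups have property~A, as one sees by translating the uniform measure on a F{\o}lner set.
The second hypothesis supplies the features that we will mask.

\begin{definition}
Let $\theta,\alpha\in(0,1]$.
The space $X$ has $(\theta,\alpha)$-features if there is a metric $w$ on $X$ with
\[
\theta\,\rho(x,y)^\alpha\le w(x,y)\le\rho(x,y)
\]
that is a weighted Hamming distance on every finite subset.
That is, the points of each finite subset can be encoded as binary vectors so that $w(x,y)=\sum_i c_i|x_i-y_i|$ for some weights $c_i\ge0$.
\end{definition}

The lattice $\Z^d$ has $(1,1)$-features, given by the indicators of coordinate half-spaces.
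More generally, $X$ has \emph{positive Hilbert compression} if some Lipschitz map $f$ into Hilbert space satisfies $\|f(x)-f(y)\|\ge c\rho(x,y)^\alpha$ at all large distances, with $c,\alpha>0$.
Such a space has $(\theta,\alpha)$-features for some $\theta>0$.
Indeed, finite Euclidean metrics are weighted Hamming distances~\cite{dl}, so we may take $w$ to be a small multiple of $\|f(x)-f(y)\|+\mathbf{1}[x\ne y]$.

\subsection{Property A and Features Entail Polynomial Growth}
\label{sec:preview}

Property~A yields a scheme whose size depends on the radius $S$.
The features let us remove this dependence entirely.

\begin{remark}[Preview of Theorem~\ref{thm:main}]
If $X$ has property~A and $(\theta,\alpha)$-features, then $N_X(\lambda)$ is bounded by a polynomial in $\lambda$ and $\log D$ that depends only on $\theta$ and $\alpha$.
For $\Z^d$ we have $D=2d$, so the bound is polylogarithmic in $d$.
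\end{remark}

\section{Multiplicative Smoothing for Short Schemes}

In this section $X$ has property~A and $(\theta,\alpha)$-features.
We construct smoothed random scores in Section~\ref{sec:noise} and use them to select partitions in Section~\ref{sec:certify}.
Section~\ref{sec:shorten} turns this selection into a shorter scheme.
The longer proofs are in Appendix~\ref{sec:proofs}.

\subsection{Smoothing White Noise}
\label{sec:noise}

Encode a finite set $U\subset X$ by binary vectors with weights $c_i$, and fix a rate $p>0$.
Let $s$ be a random mask with independent coordinates and $\Pr[s_i=1]=1-e^{-pc_i}$.
Let $\odot$ denote the coordinate-wise product.
Take an independent standard Gaussian $\zeta(s,b)$ for each pair of binary vectors $s,b$, and set
\[
h^U(x)=\sum_s\sqrt{\Pr[s]}\;\zeta(s,x\odot s),\qquad x\in U .
\]
This is multiplicative smoothing of white noise, with weights chosen to preserve the variance.
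Two inputs share a term exactly when the mask hides every feature on which they differ, so
\begin{equation}\label{eq:cov}
\E\,[h^U(x)h^U(y)]=\Pr_s[x\odot s=y\odot s]=e^{-p\,w(x,y)} .
\end{equation}

We glue these fields together using property~A.
A family of random variables indexed by $X$ has \emph{range $S$} if there are independent random objects $(\omega_z)_{z\in X}$ such that the variable at $x$ is a function of $(\omega_z)_{z\in B(x,S)}$.

\begin{proposition}\label{prop:field}
If $0<p\lambda\le1/10$, there is a centered Gaussian field $h$ on $X$, of finite range, whose covariance $\kappa$ satisfies
\begin{equation}\label{eq:decay}
\kappa(x,x)=1,\qquad 0\le\kappa(x,x')\le e^{-p\,w(x,x')} .
\end{equation}
Moreover, for all $y\in B(x,\lambda)$ and $y'\in B(x',\lambda)$,
\begin{equation}\label{eq:increments}
\bigl|\mathrm{Cov}\bigl(h(y)-h(x),\,h(y')-h(x')\bigr)\bigr|\le5p\lambda\,e^{-p\,w(x,x')} .
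\end{equation}
\end{proposition}
\begin{proof}
Apply property~A with $\delta=(p\lambda)^2$.
The unit vectors $u_x=\sqrt{\xi_x}$ satisfy $\|u_x-u_y\|_2\le p\lambda$ whenever $\rho(x,y)\le\lambda$.
For each $z\in X$, take an independent copy $h^z$ of $h^{B(z,S)}$, and put $h(x)=\sum_{z\in B(x,S)}u_x(z)h^z(x)$.
This field has range $S$.
By~\eqref{eq:cov} its covariance is $\kappa(x,y)=\langle u_x,u_y\rangle e^{-p\,w(x,y)}$, which gives~\eqref{eq:decay}.
For $y\in B(x,\lambda)$ and any $z$,
\[
|\kappa(y,z)-\kappa(x,z)|\le p\lambda\,e^{-p\,w(y,z)}+\bigl|e^{-p\,w(y,z)}-e^{-p\,w(x,z)}\bigr|\le2p\lambda\,e^{-p(w(x,z)-\lambda)} .
\]
Add this bound for $z=x'$ and $z=y'$.
Since $w(x,z)\ge w(x,x')-\lambda$ in both cases and $4e^{2p\lambda}\le5$, we obtain~\eqref{eq:increments}.
\end{proof}

\subsection{Certifying Balls with the Confidence Gap}
\label{sec:certify}

Let $\mathcal P_1,\dots,\mathcal P_J$ be a $(\lambda,\varepsilon)$-scheme with $J\ge3$, and fix $\eta\in(0,1/2]$.
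We use the parameters
\begin{equation}\label{eq:params}
L=\ln\frac{8JV(\lambda)}{\eta},\qquad
g=\frac{\eta}{4\sqrt{\ln J}},\qquad
p=\frac{g^2}{80\lambda L},\qquad
r=\Bigl\lceil\Bigl(\frac{2}{\theta p}\Bigr)^{1/\alpha}\Bigr\rceil .
\end{equation}

A \emph{trial} draws independent copies $h_1,\dots,h_J$ of the field in Proposition~\ref{prop:field}.
We view them as the scores of a classifier with prediction $k(x)=\arg\max_kh_k(x)$, where ties go to the least index.
The trial outputs a new partition, in which $x$ and $y$ share a cell if $k(x)=k(y)$ and they share a cell of $\mathcal P_{k(x)}$.
Each new cell lies inside an old one, so the diameters remain bounded.

The \emph{confidence gap} at $x$ is the difference between the two largest scores there.
Suppose that it exceeds $g$, and that every score stays within $g/2$ of its value at $x$ throughout $B(x,\lambda)$.
Then the prediction is constant on the ball, so the new partition cuts the ball only if $\mathcal P_{k(x)}$ does.
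Since $k(x)$ is uniform, $\mathcal P_{k(x)}$ cuts the ball with probability at most $\varepsilon$.

So far, a single uniform index for the whole space would do as well.
The benefit of smoothing is that failures at well-separated points become nearly independent, even when the cells are much larger than the separation.
Run $q$ independent trials, and call $x$ \emph{bad} if more than $(\varepsilon+5\eta)q$ of the new partitions cut $B(x,\lambda)$.
Call a tuple $(x_1,\dots,x_m)$ \emph{spread} if
\begin{equation}\label{eq:spread}
\sum_{j=1}^me^{-p\,w(x_i,x_j)}\le2\qquad\text{for every }i .
\end{equation}

\begin{theorem}[Certification]\label{thm:certify}
All $m$ points of a given spread tuple are bad with probability at most $2e^{-\eta^2qm}$.
\end{theorem}

\subsection{Shortening a Scheme}
\label{sec:shorten}

We will show that a path that travels far contains a spread $m$-tuple from a family with only $V(r)^{O_\alpha(m)}$ members per starting point.
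Once $\eta^2q$ is a large enough multiple of $\ln V(r)$, the bound of Theorem~\ref{thm:certify} beats this count by a factor exponential in $m$.
For large $m$, that factor also absorbs the range of the fields.
The local lemma then gives an outcome in which the bad points form bounded components, and we can repair these components separately.

\begin{theorem}[Shortening]\label{thm:shorten}
Suppose that $X$ has a $(\lambda,\varepsilon)$-scheme of size $J\ge3$.
For every $\eta\in(0,1/2]$, it has a $(\lambda,\varepsilon+6\eta)$-scheme of size at most $C_\alpha\eta^{-2}\ln V(r)$.
Here $r$ is given by~\eqref{eq:params}, and $C_\alpha$ depends only on $\alpha$.
\end{theorem}

The scale $\lambda$ is unchanged and the loss in $\varepsilon$ is additive.
We can therefore repeat the step with summable values of $\eta$, however long the first list is.

\begin{theorem}[Dimension growth]\label{thm:main}
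Let $X$ have maximum degree at most $D$, property~A, and $(\theta,\alpha)$-features.
For every $\lambda\ge2$,
\[
N_X(\lambda)\le K\,v\,\bigl(\lambda^2v\ln(\lambda v)\bigr)^{1/\alpha},\qquad v=\ln(D+1),
\]
where $K$ depends only on $\theta$ and $\alpha$.
\end{theorem}

\section{Applications}

We apply Theorem~\ref{thm:main} to three questions.

\medskip\noindent\textbf{(Q1) How many colors does a lattice need?}\enskip
This includes the question of Dranishnikov and Sapir.

\medskip\noindent\textbf{(Q2) Does property A imply slow dimension growth?}\enskip
This is the converse to the theorems of Dranishnikov and Ozawa.

\medskip\noindent\textbf{(Q3) Which groups are covered?}\enskip
We return to the groups that motivated (Q1).

\subsection{(Q1) Integer Lattices}

\begin{theorem}[Lattices]\label{thm:lattice}
There are absolute constants $c,C>0$ such that, for all $d\ge2$ and $\lambda\ge2$,
\[
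c\,\min\Bigl\{d,\frac{\lambda^2}{\log_2\lambda}\Bigr\}\le N_{\Z^d}(\lambda)\le\min\bigl\{d+1,\;C\lambda^2(\log_2d)^2\log_2(\lambda\log_2d)\bigr\}.
\]
Moreover, $N_{\Z^d}(\lambda)=d+1$ whenever $\lambda\ge\sqrt{2d\ln(4d)}$.
\end{theorem}

At each fixed scale, $O(\log^2d\,\log\log d)$ colors therefore suffice as $d\to\infty$.
No power of $d$ is a lower bound, which settles the question of Dranishnikov and Sapir.
The theorem also shows that the full dimension of the lattice appears at scale about $\sqrt d$, well below the scale $d$ given by a direct use of the Hex theorem.

\subsection{(Q2) Polynomial or Exponential Growth}

\begin{theorem}[Dichotomy]\label{thm:dichotomy}
If $X$ has $(\theta,\alpha)$-features, then the following are equivalent:
\begin{enumerate}
\item[(i)] $X$ has property~A;
\item[(ii)] $N_X(\lambda)=O\bigl((\lambda^2\log\lambda)^{1/\alpha}\bigr)$;
\item[(iii)] $\liminf_{\lambda\to\infty}\lambda^{-1}\ln N_X(\lambda)=0$.
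\end{enumerate}
\end{theorem}

Hence a bounded-degree graph with positive Hilbert compression has either polynomial or exponential dimension growth.
The new implication is from (i) to (ii).
That subexponential growth implies (i) is due to Ozawa~\cite{ozawa}, and we include a short proof of the form stated here.

\subsection{(Q3) Solvable Groups and Thompson's Group}

\begin{corollary}
Every finitely generated amenable group with positive Hilbert compression has polynomial dimension growth.
This includes every group built from $\Z$ by finitely many restricted wreath products, such as $\Z\wr(\Z\wr\Z)$, and every finitely generated free solvable group.
Thompson's group $F$ has polynomial dimension growth if it has property~A, and exponential dimension growth otherwise.
\end{corollary}
\begin{proof}
Finite groups need one color, and for infinite groups we apply Theorem~\ref{thm:dichotomy}.
Amenable groups, and in particular solvable groups, have property~A.
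The wreath product of two finitely generated groups with positive Hilbert compression again has positive Hilbert compression~\cite{li}.
Finitely generated free solvable groups have positive Hilbert compression~\cite{sale}, and so does $F$~\cite{ags}.
\end{proof}

\section{Related Works}

Polynomial dimension growth was established for certain wreath products in~\cite{dranishnikov} and for the finitely generated solvable subgroups of $F$ in~\cite{ds}.
Subexponential bounds for coarse median spaces of finite rank appear in~\cite{anwz}.
The revised version of~\cite{ds} proves exponential lower bounds for $F$ and for some solvable groups of class three, under a prescribed exponential bound on the diameters of the components.
Our results concern the unrestricted definition and are consistent with those bounds.
Hilbert compression was introduced by Guentner and Kaminker~\cite{gk}, who showed that for groups an exponent above $1/2$ implies property~A.

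From~\cite{xaw} we take shared multiplicative masks, certification by the confidence gap, and the principle of designing dependence while preserving marginals.
Their dependent noise adapts the splitting noise of Levine and Feizi~\cite{lf}, which gives a dimension-free number of partitions of a grid that rarely separate any nearby \emph{pair}.
A coloring must keep an entire \emph{ball} together, which that guarantee does not provide.
In our construction the mask coordinates are independent, and the designed dependence is among the indices $k(x)$.

Selecting a few random partitions with the local lemma is standard~\cite{gkl,by}.
It gives a list whose length depends on the volume at the scale of the cells, and we use it only for the initial scheme.
That step also uses the exponential-clock coupling analyzed in~\cite{dms}.
Partitioning by the largest Gaussian score is familiar from semidefinite rounding~\cite{fj}, and our gap estimate is a form of Gaussian anti-concentration~\cite{cck}.
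Confining failures to small components follows Beck~\cite{beck}, and our dyadic witnesses resemble the renormalization trees of dependent percolation~\cite{rath}.

\section{Conclusion}

A smoothed random classifier can splice a long list of partitions into a short one while nearly preserving the fraction that cut each ball.
This gives colorings of $\Z^d$ with polylogarithmically many colors at each fixed scale.
It also shows that property~A and polynomial dimension growth coincide under positive Hilbert compression.
We do not determine whether $N_{\Z^d}(\lambda)$ is unbounded in $d$ at a fixed $\lambda\ge2$, whether the compression hypothesis can be dropped, or which side of the dichotomy contains $F$.

\appendix

\section{Proofs}
\label{sec:proofs}

\subsection{Two Standard Tools}

The first tool is the Gaussian H\"older inequality of~\cite{cdp}, with all exponents equal to $2$.

\begin{lemma}\label{lem:holder}
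Let $(G_1,\dots,G_m)$ be centered and jointly Gaussian, with each $G_i$ a standard Gaussian vector in $\R^J$.
Suppose that the covariance matrix of the whole vector has all eigenvalues at most $2$.
Then for nonnegative measurable functions $f_i$,
\[
\E\prod_if_i(G_i)\le\prod_i\bigl(\E f_i(G_i)^2\bigr)^{1/2}.
\]
\end{lemma}

The second is the Lov\'asz local lemma combined with compactness.

\begin{lemma}\label{lem:lll}
Let $(\sigma(x))_{x\in X}$ have range $S$, with each $\sigma(x)$ taking values in a finite set.
Consider a countable family of events, each of probability at most $\pi$, where each event $E$ is determined by $\sigma$ on a finite set $A_E$.
Suppose that for every $E$, at most $\Delta$ events $E'$, including $E$ itself, satisfy $\rho(A_E,A_{E'})\le2S$.
If $e\pi\Delta\le1$, then some assignment $\sigma$ avoids all the events.
\end{lemma}
\begin{proof}
Each $E$ is independent of the collection of events $E'$ with $\rho(A_E,A_{E'})>2S$.
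By the symmetric local lemma~\cite{as}, every finite subfamily can be avoided.
Avoiding an event is a closed condition in the compact product space of assignments, so the whole family can be avoided.
\end{proof}

\subsection{Proofs of Main Results}

\subsubsection{Proof of Theorem~\ref{thm:certify}}
\begin{proof}
Fix a spread tuple $(x_1,\dots,x_m)$.
For each trial $t$ and index $i$, define two events:
\begin{itemize}
\item $A_{t,i}$: the partition $\mathcal P_{k(x_i)}$ cuts $B(x_i,\lambda)$, or the confidence gap at $x_i$ is at most $g$;
\item $O_{t,i}$: there are $k\le J$ and $y\in B(x_i,\lambda)$ with $|h_k(y)-h_k(x_i)|>g/2$.
\end{itemize}
If neither occurs, trial $t$ does not cut $B(x_i,\lambda)$.
Let $\#A$ and $\#O$ count the events of each kind that occur.
If all $m$ points are bad, then $\#A\ge(\varepsilon+4\eta)qm$ or $\#O\ge\eta qm$.
We bound these two probabilities in turn.

\paragraph{The gap at one point.}
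The scores at a fixed point are independent standard Gaussians $Z_1,\dots,Z_J$.
Let $\phi$ and $Q$ be the Gaussian density and upper tail.
They satisfy the standard bound $\phi(z)\le(z^++1)Q(z)$, where $z^+=\max(z,0)$.
Put $M_k=\max_{l\ne k}Z_l$, which is independent of $Z_k$.
Since $g\le1$,
\begin{align*}
\Pr[\text{gap}\le g]
&=\sum_k\E\int_{M_k}^{M_k+g}\phi(z)\,dz
\le g\sum_k\E\bigl[(M_k^++2)\,\mathbf 1[Z_k\ge M_k]\bigr]\\
&\le g\,\bigl(\E\max_kZ_k^++2\bigr)
\le g\,\bigl(\sqrt{2\ln(J+1)}+2\bigr)\le4g\sqrt{\ln J}=\eta .
\end{align*}
As $k(x_i)$ is uniform on $\{1,\dots,J\}$, it follows that $\Pr[A_{t,i}]\le\varepsilon+\eta$.

\paragraph{The count $\#A$.}
In a fixed trial, $A_{t,i}$ is determined by $G_i=(h_k(x_i))_{k\le J}$.
The joint covariance of these vectors is $(\kappa(x_i,x_j))_{i,j}\otimes I_J$.
By~\eqref{eq:decay} and~\eqref{eq:spread}, its entries are nonnegative and its row sums are at most $2$, so its eigenvalues are at most $2$.
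Apply Lemma~\ref{lem:holder} with $f_i=\exp(\eta\mathbf 1[A_{t,i}])$.
Using $e^{2\eta}-1\le2\eta+4\eta^2$, we have
\[
(\E f_i^2)^{1/2}\le\exp\bigl((\eta+2\eta^2)\Pr[A_{t,i}]\bigr)\le\exp\bigl(\eta(\varepsilon+3\eta)\bigr).
\]
The trials are independent, so $\E e^{\eta\#A}\le e^{\eta(\varepsilon+3\eta)qm}$.
Markov's inequality gives
\[
\Pr[\#A\ge(\varepsilon+4\eta)qm]\le e^{-\eta^2qm}.
\]

\paragraph{The count $\#O$.}
Fix a trial $t$ and a nonempty set $I\subseteq\{1,\dots,m\}$.
If $O_{t,i}$ occurs for all $i\in I$, then we can choose signs, classes $k_i$, and points $y_i\in B(x_i,\lambda)$ such that
\[
T=\sum_{i\in I}\pm\bigl(h_{k_i}(y_i)-h_{k_i}(x_i)\bigr)>|I|\,g/2 .
\]
There are at most $(2JV(\lambda))^{|I|}$ choices.
For each fixed choice, $T$ is a centered Gaussian.
Terms with different classes are independent, so~\eqref{eq:increments} and~\eqref{eq:spread} bound its variance by $10p\lambda|I|$.
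The displayed inequality thus has probability at most $\exp(-|I|g^2/(80p\lambda))=e^{-L|I|}$.
By the union bound and the definition of $L$,
\[
\Pr[O_{t,i}\text{ for all }i\in I]\le(\eta/4)^{|I|}.
\]
Expanding the product $\prod_i(1+(e-1)\mathbf 1[O_{t,i}])$ and using independence of the trials, we get
\[
\E e^{\#O}\le\bigl(1+(e-1)\eta/4\bigr)^{qm}\le e^{\eta qm/2}.
\]
Hence $\Pr[\#O\ge\eta qm]\le e^{-\eta qm/2}\le e^{-\eta^2qm}$.
Adding the two bounds proves the theorem.
\end{proof}

\subsubsection{Witnesses for Long Paths}

With $r$ as in~\eqref{eq:params}, define for $n\ge1$
\[
r_n=r\lceil n^{1/\alpha}\rceil,\qquad s_0=0,\qquad s_n=2s_{n-1}+r_n+r ,
\]
and let
\[
c_\alpha=\sum_{j\ge1}2^{-j}\bigl(\lceil j^{1/\alpha}\rceil+1\bigr),\qquad H=(c_\alpha+1)\ln V(r).
\]
A \emph{witness of level $0$} is a single point.
A \emph{witness of level $n$} is a concatenation $(W,W')$ of two witnesses of level $n-1$ such that $\rho(W,W')>r_n$ and the first point of $W'$ is within $r_n+r$ of $W$.
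By induction, it has $2^n$ points, all within $s_n$ of its first point.

\begin{lemma}\label{lem:witness}
Let $m=2^n$.
\begin{enumerate}
\item[(a)] Every witness is spread.
\item[(b)] At most $e^{Hm}$ witnesses of level $n$ have a given first point, and $V(s_n)\le e^{Hm}$.
\item[(c)] If $z_0,\dots,z_\ell$ is an $r$-path with $\rho(z_0,z_\ell)>s_n$, then some witness of level $n$ consists of points of the path and has first point $z_0$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) Fix a point of the witness.
The other points fall into blocks indexed by $j=1,\dots,n$, where block $j$ has $2^{j-1}$ points, all at distance more than $r_j$ from the fixed point.
Since $p\theta r_j^\alpha\ge2j$, the sum in~\eqref{eq:spread} is at most $1+\sum_{j\ge1}2^{j-1}e^{-2j}<2$.

(b) Let $M_n$ be the largest number of witnesses of level $n$ with a given first point, so that $M_0=1$.
Choosing $W$, then the first point of $W'$, and then the rest of $W'$ gives
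\[
M_n\le M_{n-1}^2\,2^{n-1}\,V(r)^{\lceil n^{1/\alpha}\rceil+1}.
\]
Take logarithms, divide by $2^n$, and sum.
As $\sum_{j\ge1}(j-1)2^{-j}=1$ and $V(r)\ge2$, we obtain $2^{-n}\ln M_n\le\ln2+c_\alpha\ln V(r)\le H$.
Also, $s_n/r$ is an integer that is at most $c_\alpha m$, so $V(s_n)\le V(r)^{c_\alpha m}\le e^{Hm}$.

(c) The case $n=0$ is immediate.
For $n\ge1$, induction gives a witness $W$ of level $n-1$ on the path with first point $z_0$.
Let $i$ be the \emph{last} index with $\rho(z_i,W)\le r_n$.
We have $i<\ell$, because $\rho(z_\ell,W)>s_n-s_{n-1}>r_n$.
The point $z_{i+1}$ is within $r_n+r$ of $W$, and hence within $s_{n-1}+r_n+r$ of $z_0$.
Therefore $\rho(z_{i+1},z_\ell)>s_{n-1}$.
By induction, the path $z_{i+1},\dots,z_\ell$ contains a witness $W'$ of level $n-1$ with first point $z_{i+1}$.
The choice of $i$ ensures that $\rho(W,W')>r_n$, so $(W,W')$ is a witness of level $n$.
\end{proof}

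\subsubsection{Proof of Theorem~\ref{thm:shorten}}
\begin{proof}
Let $b=\lceil1/\eta\rceil$, and let $q$ be the least multiple of $b$ with $\eta^2q\ge3H+1$.
Then $q\le(3H+2)/\eta^2\le C_\alpha\eta^{-2}\ln V(r)$.
Run $q$ trials, and let $\sigma(x)\in\{1,\dots,J\}^q$ list the predictions at $x$.
This assignment has some finite range $S$.
It determines the $q$ new partitions, and its restriction to $B(x,\lambda)$ determines whether $x$ is bad.

\paragraph{Confining the bad points.}
Choose $m=2^n$ with $e^m\ge2e\,V(2\lambda+2S)$.
For each witness of level $n$, consider the event that all its points are bad.
This event is determined by $\sigma$ on the $\lambda$-neighborhood of the witness.
By Theorem~\ref{thm:certify} and Lemma~\ref{lem:witness}(a), its probability is at most $\pi=2e^{-(3H+1)m}$.

If two such neighborhoods are within $2S$ of each other, then the first points of the witnesses are within $2s_n+2\lambda+2S$.
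By Lemma~\ref{lem:witness}(b), we may therefore take $\Delta=V(2\lambda+2S)\,e^{3Hm}$ in Lemma~\ref{lem:lll}.
Since $e\pi\Delta\le1$, there is an assignment in which no witness of level $n$ consists entirely of bad points.
Fix this assignment, and let $Z$ be its set of bad points.
By Lemma~\ref{lem:witness}(c), every $r$-component of $Z$ has diameter at most $s_n$.

\paragraph{Repairing the partitions.}
If $Z$ is empty, we are done.
Otherwise, split the $q$ partitions into $b$ groups of equal size, numbered $j=0,\dots,b-1$.
In each partition of group $j$, make the closed $(2j+1)\lambda$-neighborhood of every $r$-component of $Z$ into a new cell, and remove these neighborhoods from the other cells.
Distinct components are more than $r$ apart, and~\eqref{eq:params} gives $r\ge4b\lambda$.
The new cells of each partition are therefore disjoint and have diameter at most $s_n+r$.

Now consider a ball $B(x,\lambda)$ and a partition in group $j$.
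If $\rho(x,Z)\le2j\lambda$, the ball lies in a new cell.
If $\rho(x,Z)>(2j+2)\lambda$, the ball meets no new cell and is unaffected.
The remaining case holds for at most one value of $j$.
Thus no partition cuts the ball when $x\in Z$.
When $x\notin Z$, the number of partitions that cut it is at most $(\varepsilon+5\eta)q+q/b\le(\varepsilon+6\eta)q$.
\end{proof}

\subsubsection{Proof of Theorem~\ref{thm:main}}
\begin{proof}
We first build a scheme of uncontrolled size and then shorten it.
The constants $K_1,K_2,K_3$, and those implicit in $O(\cdot)$, depend only on $\theta$ and $\alpha$.

\paragraph{An initial scheme.}
Apply property~A with $\delta=1/(8V(\lambda))$ to obtain $S$ and $(\xi_x)$.
Give each $z\in X$ an independent exponential clock $T_z$ of rate one.
Label $x$ by the point $z$ in the support of $\xi_x$ that minimizes $T_z/\xi_x(z)$.
The fibers of the labeling have diameter at most $2S$.
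If $z$ lies in the supports of both $\xi_x$ and $\xi_y$, then $x$ and $y$ both receive the label $z$ with probability
\[
\Bigl(\sum_{z'}\max\Bigl\{\frac{\xi_x(z')}{\xi_x(z)},\frac{\xi_y(z')}{\xi_y(z)}\Bigr\}\Bigr)^{-1}
\ge\frac{\min\{\xi_x(z),\xi_y(z)\}}{\sum_{z'}\max\{\xi_x(z'),\xi_y(z')\}} .
\]
Summing over $z$ shows that points within distance $\lambda$ agree with probability at least $(1-\delta/2)/(1+\delta/2)\ge1-\delta$.
Each ball $B(x,\lambda)$ is therefore cut with probability at most $1/8$.

Take $J$ independent labelings.
By Hoeffding's inequality, more than $J/4$ of them cut a given ball with probability at most $e^{-J/32}$.
For large $J$, Lemma~\ref{lem:lll} with $\Delta=V(2\lambda+2S)$ gives a $(\lambda,1/4)$-scheme of size $J$.

\paragraph{Repeated shortening.}
Put $u=\lambda v\ge2$.
Since $\ln V(r)\le rv$ and $\ln V(\lambda)\le u$, the size produced by Theorem~\ref{thm:shorten} is at most
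\begin{equation}\label{eq:size}
K_1\,v\,\eta^{-2-2/\alpha}\Bigl(\lambda\,(\ln J)\,\bigl(u+\ln(J/\eta)\bigr)\Bigr)^{1/\alpha}.
\end{equation}
For $J\ge e^2$ and $\eta=1/\ln J$, this is at most $K_2u^{2/\alpha}(\ln J)^{2+4/\alpha}$.
Choose $K_3\ge e^{48}$ such that $K_2(\ln J)^{2+4/\alpha}\le J^{1/4}$ for all $J\ge K_3$.

As long as $J\ge K_3u^{8/\alpha}$, apply Theorem~\ref{thm:shorten} with $\eta=1/\ln J$.
Each application replaces $J$ by a number that is at most $\sqrt J$, so the process terminates.
The successive values of $\eta$ at least double and never exceed $1/48$, so their sum is at most $1/24$.
We end with a $(\lambda,1/2)$-scheme of size less than $K_3u^{8/\alpha}$.

List each of its partitions three times, so that $J\ge3$ and $\ln J=O(\ln u)$.
A final application with $\eta=1/24$ gives a $(\lambda,3/4)$-scheme.
By~\eqref{eq:size}, its size is $O\bigl(v(\lambda u\ln u)^{1/\alpha}\bigr)$.
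Proposition~\ref{prop:color} completes the proof.
\end{proof}

\subsection{Proofs of the Applications}

\subsubsection{Proof of Theorem~\ref{thm:lattice}}
\begin{proof}
The polylogarithmic upper bound is Theorem~\ref{thm:main} with $D=2d$ and $\theta=\alpha=1$.
For the classical bound $d+1$, color $x$ by a residue $k$ modulo $d+1$ that differs from all $d$ residues $\lfloor x_i/\lambda\rfloor$.
A $\lambda$-path of color $k$ cannot cross a block of $\lambda$ consecutive forbidden values in any coordinate, so it stays in a box of side $d\lambda$.

Both lower bounds follow from the claim that
\begin{equation}\label{eq:lower}
N_{\Z^d}(\lambda)\ge k+1\qquad\text{whenever }1\le k\le d\text{ and }2k\ln(4k)\le\lambda^2 .
\end{equation}
Suppose that~\eqref{eq:lower} fails.
By restriction, $\Z^k$ has a $\lambda$-coloring with $k$ colors.
Put $\delta=1/(4k)$.
For $y\in\R^k$, let $\gamma_y$ be the law of $(\lfloor y_i+U_i\rfloor)_{i\le k}$, where the $U_i$ are independent and uniform on $[0,1)$.
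Using the same $U_i$ for $y$ and $y'$, a union bound shows that the total variation distance between $\gamma_y$ and $\gamma_{y'}$ is at most $\|y-y'\|_1$.

\paragraph{Sets of mass $\delta$ are close.}
Under $\gamma_y$, the coordinates are independent and each takes at most two adjacent values.
By the bounded differences inequality~\cite{mcd}, a $1$-Lipschitz function exceeds its mean by $t$ or more with probability at most $e^{-2t^2/k}$, and the same bound holds for the lower tail.
Let $\gamma_y(A),\gamma_y(A')\ge\delta$, and apply both tails to $\rho(\cdot,A)$.
This gives
\[
\rho(A,A')\le2\sqrt{\tfrac k2\ln(1/\delta)}=\sqrt{2k\ln(4k)}\le\lambda .
\]
Hence the $\lambda$-components of one color cannot be divided into two groups that each have mass at least $\delta$.

\paragraph{A dominant component.}
For each $y$, choose a color $\chi(y)$ whose class has $\gamma_y$-mass at least $1/k=4\delta$.
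If all its components had mass less than $\delta$, then some union of them would have mass in $[\delta,2\delta)$, and the rest would have mass at least $\delta$.
This is impossible, so some component $C(y)$ has mass at least $\delta$.
The other components of that color then have total mass less than $\delta$, and so $\gamma_y(C(y))\ge3\delta$.

Restrict $\chi$ to the grid $\frac1{2k^2}\Z^k$, and call two grid points adjacent if they differ by at most one grid step in every coordinate.
Adjacent points satisfy $\|y-y'\|_1\le2\delta$, so $\gamma_{y'}(C(y))\ge\delta$.
If they also have the same color, it follows that $C(y)=C(y')$.
Each $y$ is within $\ell^\infty$ distance $1$ of $C(y)$, so the monochromatic connected subsets of the grid have uniformly bounded diameter.
The Hex theorem~\cite{gale} states that every coloring of a $k$-dimensional grid cube with $k$ colors has a monochromatic connected set meeting two opposite faces.
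A large enough cube gives a contradiction, which proves~\eqref{eq:lower}.
\end{proof}

\subsubsection{Proof of Theorem~\ref{thm:dichotomy}}
\begin{proof}
Theorem~\ref{thm:main} shows that (i) implies (ii), and (ii) clearly implies (iii).

Assume (iii).
Then there are $\Lambda$-colorings with $J$ colors for which $\beta=2\ln(J+1)/\Lambda$ is arbitrarily small.
For each monochromatic $\Lambda$-component $U$ of such a coloring, set
\[
f_x(U)=\exp\bigl(\beta\,(\Lambda/2-\rho(x,U))^+\bigr)-1 .
\]
The vector $f_x$ has at most one nonzero entry per color.
The component containing $x$ contributes $J$, so $\|f_x\|_1\ge J$.
For adjacent $x$ and $y$, we have $|f_x(U)-f_y(U)|\le(e^\beta-1)(f_x(U)+1)$.
Summing over the at most $2J$ components in the two supports gives $\|f_x-f_y\|_1\le3(e^\beta-1)\|f_x\|_1$.

Choose one point in each component, and let $\xi_x$ give the point of $U$ the mass $f_x(U)/\|f_x\|_1$.
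These probability measures are supported within a uniformly bounded distance of $x$.
They satisfy $\|\xi_x-\xi_y\|_1\le6(e^\beta-1)\rho(x,y)$ for all $x$ and $y$.
Since $\beta$ can be made arbitrarily small, $X$ has property~A.
\end{proof}

\end{document}
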